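\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\date{}

\begin{document}

\begin{flushleft}
{\Large
\textbf{Equality by Random Conformity in Dworkin's Paradox}
}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the model of Dworkin's paradox due to Baek, Choi and Kim, each of $N$ persons has a preferred distribution of welfare, and her share grows with the affinity between that preference and the actual distribution. This work asks what happens if people come to approve of whatever distribution prevails. At each step one person, chosen uniformly at random, adopts the current distribution as her preference. We prove that both welfare and preferences then become egalitarian from every irreducible initial profile. With probability as close to one as desired, the affinity to equality after $t$ steps is $1-O(e^{-t/N})$, where the constant depends on neither $N$ nor the initial profile. A bounded number of revisions per person is thus enough to reach any fixed affinity below one. The rate is optimal, and the worst-case time until every share is within a fixed small percentage of $1/N$ is $N\ln N+O(N)$. If the persons play exact best replies instead, no bound uniform in the initial profile exists.

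\section*{Introduction}

\subsection*{Background}

Dworkin objected to equality of welfare on the ground, among others, that people hold political preferences about the distribution of welfare itself~\cite{dw}. Baek, Choi and Kim turned this circularity into an eigenvalue problem and found that universal egalitarianism is a strict Nash equilibrium~\cite{bck}. Whether a large society can get there was less clear. In their final example the best reply of an individual lies far from the egalitarian preference, which points to a transient of unknown length.

Another familiar objection to welfare as a measure of justice is that preferences adapt to circumstances~\cite{elster}. Adaptation takes an unusually literal form in the model of \cite{bck}, because a preference and an outcome are objects of the same kind: a person can declare the present distribution to be her ideal. This needs only public information and no sympathy for equality. One might expect it to preserve any inequality already present. We ask whether it does, and if not, how long the inequality can last.

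The closest earlier results belong to matrix optimization. Adopting the status quo turns out to be a row update in Protasov's spectral simplex method, which maximizes the Perron root over matrices with independently chosen rows~\cite{prot}. Cvetkovi\'c and Protasov proved that this method converges linearly when all admissible rows are strictly positive, at a rate that depends on the family of matrices~\cite{cp}. Here the entries may be arbitrarily small, and so may the spectral gap. We show that for this family a random order of updates nevertheless gives a bound free of any such parameter, with the optimal dependence on the dimension.

A second point of comparison is the process in which random pairs split their wealth evenly. If one person starts with everything, the $\ell_1$ distance from equality stays near its maximum for about $\frac12N\log_2N$ steps~\cite{cdsz}. In the society studied here, where nobody aims at equality, $O(N)$ steps make that distance small.

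\subsection*{Model}

We use the setting of \cite{bck}. Each of $N\ge2$ persons has a preference $\mathbf v_i$, which is a probability vector on $\{1,\dots,N\}$. The affinity of two such vectors is $\rho(\mathbf p,\mathbf q)=\sum_j\sqrt{p_jq_j}$, and the welfare distribution $\mathbf r$ solves $r_i\propto\rho(\mathbf v_i,\mathbf r)^2$. With $w_{ij}=\sqrt{v_{ij}}$ and $s_i=\sqrt{r_i}$, this reads
\begin{equation}
\W\bs=\lambda\bs,\qquad \|\bs\|=1,
\label{eq:ws}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and the rows $\bw_i$ of $\W$ are non-negative unit vectors. As in \cite{bck}, only irreducible $\W$ are admitted. Then $\lambda$ is the spectral radius, or Perron root, and $\bs$ is unique and positive.

We will use the following standard facts~\cite{meyer}. The spectral radius of a non-negative matrix is at least its smallest row sum. It is also at least that of any proper principal submatrix, and strictly larger in the irreducible case. If $\W$ is irreducible, $\bx>0$, and $\W\bx\ge\mu\bx$ with strict inequality in some row, then $\lambda>\mu$. The same holds with the last two inequalities reversed.

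Now let preferences change. At step $t=0,1,\dots$ a person $i_t$ is chosen uniformly, independently of the past, and she replaces her preference by the current distribution $\mathbf r^t$. Thus $\W_{t+1}$ is $\W_t$ with row $i_t$ replaced by $\bs^t$, and Eq.~(\ref{eq:ws}) gives $\bs^{t+1}$ and $\lambda_{t+1}$. We call this a \emph{revision}. It preserves irreducibility because $\bs^t>0$.

Let $\bar{\mathbf r}=(1/N,\dots,1/N)$. We measure how far welfare and preferences are from egalitarianism by
\[
d_t=1-\rho(\mathbf r^t,\bar{\mathbf r}),\qquad
D_t=\frac1N\sum_j\bigl[1-\rho(\mathbf v_j^t,\bar{\mathbf r})\bigr]^2 .
\]
Both lie in $[0,1]$. If $\one$ is the all-ones vector and $\be=\one/\sqrt N$, then $d_t=\|\bs^t-\be\|^2/2$, and the Cauchy--Schwarz inequality gives $\|\mathbf r^t-\bar{\mathbf r}\|_1\le\sqrt{8d_t}$. We write $\E_t$ for expectation given $i_0,\dots,i_{t-1}$, and omit the time index when it is clear.

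\section*{Results}

\subsection*{A single revision}

The affinity enjoyed by person $j$ is $u_j=\bw_j\cdot\bs=\lambda s_j\le1$. Since $\lambda=\sum_js_ju_j$ and each row sum is at least one,
\begin{equation}
1\le\lambda\le\|\bs\|_1\le\sqrt N,\qquad s_j\le1/\lambda .
\label{eq:basic}
\end{equation}
A revision raises $\bw_{i_t}\cdot\bs^t$ to one. Hence $\lambda_{t+1}>\lambda_t$ unless the row stays the same, which is the monotonicity behind the method of \cite{prot}.

Fix all rows but row $i$. Let $\mathcal A$ be $\W$ without row and column $i$, and let $\mathbf b\ne0$ be column $i$ without its diagonal entry. The other rows of Eq.~(\ref{eq:ws}) give
\begin{equation}
(s_j/s_i)_{j\ne i}=\sum_{m\ge0}\lambda^{-m-1}\mathcal A^m\mathbf b .
\label{eq:neumann}
\end{equation}
So $\bs$ depends on row $i$ only through $\lambda$, and $r_i$ is strictly increasing in $\lambda$. A person who changes her preference to the status quo therefore always gains. The effect of one row on the Perron vector is a classical subject~\cite{ejn}, and an analogous potential function is known for a PageRank game~\cite{cccf}.

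\subsection*{Time to equality}

Our main result is the first of the following statements. The second shows that it is sharp, and the third that it fails for two neighboring dynamics.

\begin{itemize}
\item R1: Uniform convergence

There are absolute constants $C,c>0$ such that, for every $N\ge2$, every irreducible $\W_0$ and every $x\ge0$,
\begin{equation}
\Pr\Bigl[\max(d_t,D_t)\le e^{x-t/N}\ \text{for all }t\ge0\Bigr]\ge1-Ce^{-cx}.
\label{eq:main}
\end{equation}

\item R2: Sharpness

For every $N\ge3$ there is a positive $\W_0$ with $\E d_t\ge(1-1/N)^t/24$ for all $t$. Moreover, fix $0<\delta\le1/2$, and let $\tau(\delta)$ be the first time from which $|Nr_j^t-1|\le\delta$ holds for all $j$ forever. If $x_N\to\infty$, then as $N\to\infty$,
\[
\sup_{\W_0}\Pr[\tau(\delta)>N\ln N+x_NN]\to0,\qquad
\sup_{\W_0}\Pr[\tau(\delta)>N\ln N-x_NN]\to1 .
\]

\item R3: Slow alternatives

For every $N\ge2$ and $k\ge1$ there is a positive $\W_0$ with the following property. In any sequence of $k$ turns at which the mover chooses the preference maximizing her share, each mover holds more than $99\%$ of all welfare at the end of her turn. The same is true if each turn consists of sufficiently many consecutive revisions by the mover.
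\end{itemize}

\subsection*{Length of the transient}

Let $\tau_0$ be the first time at which $\lambda_t>0.99\sqrt N$. By Eq.~(\ref{eq:basic}), no share ever exceeds $1.03/N$ from then on. The main work is to show that $\tau_0=O(N)$. It rests on two estimates proved in the Appendix, in which $C_1$, $C_2$ and $M_0$ are absolute constants.

\begin{itemize}
\item G1: Steady growth

For $\Lambda>0$ and $Q\ge2$, the expected number of times $t<\tau_0$ with $\Lambda\le\lambda_t\le Q\Lambda$ is at most $C_1N\ln Q$.

\item G2: Fast growth

If $M\ge M_0$ is an integer and $M^{100}\lambda_0\le\Lambda\le M^{-100}\sqrt N$, the expected number of times $t<MN$ with $\Lambda/2<\lambda_t\le\Lambda$ is at most $C_2N/M$.
\end{itemize}

G1 alone would give $O(N\ln N)$, and G2 removes the logarithm. The idea behind both is that a row is fixed before it is known who will revise later, so it cannot single those persons out. As far as $\bs$ can tell, $\W$ is then nearly triangular. Such a matrix can satisfy Eq.~(\ref{eq:ws}) only if its paths carry a large weight. Later revisions close these paths into loops and force $\lambda$ up.

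To combine the estimates, take a large constant $Q\ge M_0^{100}$ and put $h=\lfloor Q^{1/100}\rfloor$. For each $\Lambda_l=2^l\lambda_0$ lying in $[Q\lambda_0,\sqrt N/Q]$, apply G2 with
\[
M_l=\bigl\lfloor\min(2^l,\sqrt N/\Lambda_l)^{1/100}\bigr\rfloor\ge h .
\]
Comparison with two geometric series shows that $\sum_l1/M_l$ is at most an absolute constant $C_3$. The intervals $(\Lambda_l/2,\Lambda_l]$ cover all values of $\lambda_t$ outside $[\lambda_0,Q\lambda_0]$ and $[\sqrt N/(2Q),\sqrt N]$. Applying G1 to these two ranges gives
\[
\E\min(\tau_0,hN)\le\bigl(2C_1\ln(2Q)+C_2C_3\bigr)N\le hN/2
\]
once $Q$ is large enough. Thus $\Pr[\tau_0>hN]\le1/2$ for every irreducible $\W_0$. Restarting after every $hN$ steps, we obtain
\begin{equation}
\Pr[\tau_0>khN]\le2^{-k}\qquad(k=0,1,\dots).
\label{eq:tau}
\end{equation}

\subsection*{Final approach to equality}

Let $t\ge\tau_0$. Then $d\le0.01$ by Eq.~(\ref{eq:basic}), and
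\[
1-u_j=\tfrac12\|\bw_j-\bs\|^2\le\|\bw_j-\be\|^2+\|\bs-\be\|^2=2(1-\bw_j\cdot\be)+2d .
\]
The squared distance from $\bs$ to the line through $\be$ is $1-(\bs\cdot\be)^2\ge d$. Therefore
\[
d\le\|\bs-\one/\lambda\|^2=\lambda^{-2}\sum_j(1-u_j)^2\le\frac{8N}{\lambda^2}(D+d^2)\le9D+0.09d,
\]
so that $d\le10D$. With $q=1-1/N$, the revision rule gives
\begin{equation}
\E_tD_{t+1}=qD_t+d_t^2/N,\qquad d_t^2\le\min(0.1D_t,\,100D_t^2).
\label{eq:D}
\end{equation}
The first bound on $d_t^2$ shows that $\E D_{\tau_1}\le e^{-0.9k}$ at the time $\tau_1=\tau_0+kN$.

Put $Z_m=q^{-m}D_{\tau_1+m}$. As long as $Z_m\le1/200$, the second bound in Eq.~(\ref{eq:D}) shows that the conditional mean of $Z_{m+1}$ is at most $(1+q^m/N)Z_m$. The product of all these factors is at most $e$. The maximal inequality for non-negative supermartingales now gives
\[
\Pr\bigl[\sup\nolimits_mZ_m>1/200\bigr]\le200\,e^{1-0.9k}.
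\]
Outside this event, $\max(d_t,D_t)\le e^{(\tau_1-t)/N}$ for $t\ge\tau_1$, and the same bound is trivial for $t<\tau_1$. Take $k=\lfloor x/2\rfloor$ and use Eq.~(\ref{eq:tau}) to bound the probability that $\tau_0>xN/2$. This proves R1.

\subsection*{A slowest society}

Call a row of person $j$ \emph{$\epsilon$-selfish} if it lies within distance $\epsilon$ of the $j$th coordinate vector. For such a row, Eq.~(\ref{eq:ws}) implies
\begin{equation}
(\lambda-1)s_j\le\epsilon .
\label{eq:selfish}
\end{equation}
Choose a positive $\W_0$ in which $w_{11},w_{12},w_{21},w_{22}\ge0.7$ and all other rows are $\epsilon$-selfish with $\epsilon=1/(5\sqrt N)$. Then $\lambda_t\ge1.4$ at all times. Every person $j\ge3$ who has not yet revised has $s_j\le1/(2\sqrt N)$, and so contributes at least $1/(8N)$ to $d_t$. The expected number of these persons is $(N-2)(1-1/N)^t$, which proves the first claim of R2.

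Each of them also has $Nr_j\le1/4$. Hence $\tau(\delta)$ is at least the time needed to choose all of the persons $3,\dots,N$. By the coupon collector's theorem, this time exceeds $N\ln N-x_NN$ with probability tending to one.

For the opposite bound, note that $|\sqrt{Nr_j}-1|\le\sqrt{2Nd}$ in every state. On the event in Eq.~(\ref{eq:main}), the right-hand side is at most $\delta/3$ whenever $t/N\ge\ln N+x+\ln(18/\delta^2)$, and then $|Nr_j-1|\le\delta$. This completes R2.

\subsection*{Best replies and prescribed turns}

Let $\W$ be positive and let person $i$ revise repeatedly. The Perron root increases to a limit $\lambda^*$, and by Eq.~(\ref{eq:neumann}) the Perron vector tends to a positive $\bs^*$. The limiting matrix has both Perron vector and $i$th row equal to $\bs^*$, so $\lambda^*s_i^*=1$. Any other admissible row $\bw$ has $\bw\cdot\bs^*<1$, and thus gives a smaller Perron root and a smaller share. Hence $\bs^*$ is her unique best reply.

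If all the other rows are $\epsilon$-selfish, Eq.~(\ref{eq:selfish}) yields
\[
1-(\lambda^*)^{-2}=\sum_{j\ne i}(s_j^*)^2\le\frac{N\epsilon^2}{(\lambda^*-1)^2}.
\]
As $\epsilon\to0$ with $N$ fixed, it follows that $s_i^*=1/\lambda^*\to1$, uniformly over such matrices. The mover receives almost everything, and all rows are now $\epsilon'$-selfish, where $\epsilon'\to0$ with $\epsilon$. The same holds after a sufficiently long finite run of her revisions. Applying this $k$ times, from a positive matrix close enough to the identity, proves R3.

\section*{Discussion}

In this model, approval of an unequal distribution undermines it. A person who approves gains welfare, and the gain changes the distribution that the next person approves. R1 and R2 show that the worst-case delay is just the time needed for people to get a turn, up to $O(N)$ steps. No irreducible arrangement of factions, however weakly connected, can add more. By R3 the simplicity of the rule matters: best repliers can pass almost all the welfare from hand to hand for an arbitrarily long time if they start out selfish enough.

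The constants in our proof are very large and should not be read as estimates of the true delay. We have also assumed that welfare settles at the solution of Eq.~(\ref{eq:ws}) between revisions. Finally, neither R1 nor R3 covers a fixed cyclic order with one revision per turn, and we do not know how many rounds that order needs.

\clearpage
\section*{Appendix: derivation of the growth estimates}

We write $\bs_B$ for the restriction of $\bs$ to a set $B$ of persons, and $U_t$ for the set of persons not chosen before step $t$. We first establish four lemmas, L1--L4, and deduce G1. One more lemma then leads to G2.

\subsection*{Overlap between adopted preferences}

Call a set $S$ of steps \emph{intact} if, for all $\sigma<t$ in $S$, person $i_\sigma$ is not chosen strictly between $\sigma$ and $t$.

\medskip\noindent\textbf{L1.} \emph{If $S$ is intact and $\lambda_t\le\Lambda$ for $t\in S$, then $\bc=\sum_{t\in S}\bs^t$ satisfies $\|\bc\|^2\le3\Lambda\|\bc\|_1$. In particular, $\|\bc\|\le3\Lambda\sqrt N$.}

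\medskip\noindent\emph{Proof.} For $t\in S$, the persons $i_\sigma$ with $\sigma\in S$ and $\sigma<t$ are distinct, and they hold the rows $\bs^\sigma$ in $\W_t$. Hence
\[
\sum_{\sigma<t}\bs^\sigma\cdot\bs^t=\lambda_t\sum_{\sigma<t}s^t_{i_\sigma}\le\Lambda\|\bs^t\|_1 .
\]
Summing over $t$ gives $\|\bc\|^2\le|S|+2\Lambda\|\bc\|_1$. Now use $|S|\le\|\bc\|_1\le\sqrt N\|\bc\|$. \hfill$\square$

\medskip\noindent\textbf{L2.} \emph{Let $\Lambda\ge1$ and let $h\ge1$ be an integer. Let $\Theta$ be the smaller of $hN$ and the first time with $\lambda_t>\Lambda$, and put $m_*=(\Lambda+\sqrt{\Lambda^2+4})/2$. Then}
\begin{equation}
\E\sum_{t<\Theta}\|\bs^t\|_1\le7h\Lambda N,\qquad
\E\sum_{t<\Theta}\bigl(\|\bs^t\|_1-m_*\bigr)\le4\Lambda N .
\label{eq:avg}
\end{equation}
\emph{For any $a>0$ and any random set $B$, which may depend on the whole history,}
\begin{equation}
\E\,\bigl|\{t<\Theta:\ \lambda_t\ge\Lambda/2,\ \|\bs^t_B\|>a\}\bigr|\le\frac{14hN}{a^2}\sqrt{\frac{\E|B|}{N}} .
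\label{eq:avoid}
\end{equation}

\noindent\emph{Proof.} Let $\bc^t$ be the sum of the rows of $\W_t$ outside $U_t$. The latest revisions of these persons form an intact set, so $\|\bc^t\|\le3\Lambda\sqrt N$ for $t\le\Theta$. We have $\bc^0=0$ and $\bc^{t+1}=\bc^t+\bs^t-\boldsymbol\omega^t$, where $\boldsymbol\omega^t$ is the discarded row if $i_t\notin U_t$ and zero otherwise. Note that $\E_t\boldsymbol\omega^t=\bc^t/N$. In the identity
\[
\mathbf g:=\sum_{t<\Theta}\bs^t=\bc^\Theta+\sum_{t<\Theta}\bc^t/N+\sum_{t<\Theta}(\boldsymbol\omega^t-\bc^t/N),
\]
the last sum is thus a stopped martingale with mean square at most $hN$. It follows that $(\E\|\mathbf g\|^2)^{1/2}\le7h\Lambda\sqrt N$, which gives the first part of Eq.~(\ref{eq:avg}).

If $\lambda_t\ge\Lambda/2$, then $\|\bs_B^t\|^2\le(2/\Lambda)\sum_{j\in B}s_j^t$. The sum of $\|\bs^t_B\|^2$ over such $t<\Theta$ is therefore at most $(2/\Lambda)\|\mathbf g\|\sqrt{|B|}$. Taking expectations and using Cauchy--Schwarz gives Eq.~(\ref{eq:avoid}).

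Finally, put $m_t=\|\bc^t\|_1/N$ and $V_t=\|\bc^t-\Lambda\one\|^2$. For $t<\Theta$, Eq.~(\ref{eq:ws}) gives $(\bc^t-\Lambda\one)\cdot\bs^t\le0$. Also $\|\bs^t-\boldsymbol\omega^t\|^2\le2$ and $\|\bc^t\|^2/N\ge m_t^2$. Hence
\[
\E_tV_{t+1}-V_t\le-2(m_t^2-\Lambda m_t-1)\le-2\sqrt{\Lambda^2+4}\,(m_t-m_*),
\]
where we bounded the quadratic by its tangent at the root $m_*$. Since $V_0=\Lambda^2N$ and $V_\Theta\ge0$, we get $\E\sum_{t<\Theta}(m_t-m_*)\le\Lambda N/2$. Adding $\E\sum_{t<\Theta}(\|\bs^t\|_1-m_t)=\E\|\bc^\Theta\|_1\le3\Lambda N$ finishes the proof. \hfill$\square$

\subsection*{Nearly triangular societies}

Call $\W$ \emph{$a$-triangular} if there is a set $T$ of persons with a linear order $\prec$ such that
\begin{equation}
\|\bs_{T^c}\|\le a,\qquad u_j\le a+\sum_{k\in T,\ k\prec j}w_{jk}s_k\quad\text{for all }j\in T.
\label{eq:tri}
\end{equation}
The property persists if $a$ is increased. In verifying it, we use that the persons outside $T$ contribute at most $\|\bs_{T^c}\|$ to $u_j$.

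\medskip\noindent\textbf{L3.} \emph{Let $h\ge1$ be an integer.}

\emph{(i) For each $y>0$ there is a random set $B$ with $\E|B|\le2hN/y^2$ such that every $\W_t$ with $t\le hN$ is $a$-triangular with}
\[
a=\frac{\|\bs\|_1}{\sqrt N}+\frac{y+1}{\lambda_t}+\|\bs_B\|+\min\Bigl(\frac{\lambda_0}{\lambda_t},\,\|\bs_{U_t}\|\Bigr).
\]

\emph{(ii) For each $0<\epsilon<1$ there is a random set $B$ with $\E|B|\le hq_\epsilon^2$, where $q_\epsilon$ depends only on $\epsilon$, such that every $\W_t$ with $t\le hN$ is $a$-triangular with}
\[
a=\epsilon\|\bs\|_1+\sqrt{\epsilon\|\bs\|_1}+\|\bs_{B\cup U_t}\| .
\]

\noindent\emph{Proof.} (i) Let $Y_j$ be the set of persons who have revised since the last revision of $j$, or since time zero if $j\in U_t$. Put $\bar w_j=\|\bw_j\|_1/N\le1/\sqrt N$ and
\[
\boldsymbol\zeta_j=\sum_{k\in Y_j}(w_{jk}-\bar w_j)\,\bw_k .
\]
This vector starts at zero and returns to zero when $j$ revises. When $i\ne j$ revises, it changes by $\boldsymbol\Delta_i=(w_{ji}-\bar w_j)(\bs-1_{i\in Y_j}\bw_i)$. Summing over all $i$, including $j$, we have $\sum_i\boldsymbol\Delta_i=-\boldsymbol\zeta_j$ and $\sum_i\|\boldsymbol\Delta_i\|^2\le2$. Therefore
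\[
\E_t\|\boldsymbol\zeta_j^{t+1}\|^2\le\frac1N\sum_i\|\boldsymbol\zeta_j^t+\boldsymbol\Delta_i\|^2\le\|\boldsymbol\zeta_j^t\|^2+\frac2N .
\]
So $\|\boldsymbol\zeta_j^t\|^2+2(h-t/N)$ is a non-negative supermartingale up to time $hN$. Let $B$ consist of those $j$ for which $\|\boldsymbol\zeta_j^t\|>y$ at some $t\le hN$. The maximal inequality gives $\Pr[j\in B]\le2h/y^2$.

For $j\notin B$, the relation $s_k=\bw_k\cdot\bs/\lambda$ gives
\[
w_{jj}s_j+\sum_{k\in Y_j}w_{jk}s_k\le\frac{1+\boldsymbol\zeta_j\cdot\bs}{\lambda}+\bar w_j\|\bs\|_1\le\frac{y+1}\lambda+\frac{\|\bs\|_1}{\sqrt N}.
\]
Place the members of $U_t$ first, in increasing order of $s_k^0/s_k$, and then everyone else in order of latest revision. If $j\notin U_t$, the persons after $j$ are exactly those in $Y_j$. If $j\in U_t$, there is the additional contribution
\[
\sum_{k\in U_t,\ k\succ j}w_{jk}s_k\le\frac{s_j}{s_j^0}\sum_kw_{jk}s_k^0=\lambda_0s_j\le\frac{\lambda_0}{\lambda_t}.
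\]
The two choices $T=B^c$ and $T=(B\cup U_t)^c$ give the two terms of the minimum.

(ii) Call an arc $j\to k$ \emph{heavy} if $w_{jk}\ge\epsilon$. At most $\ell=\lceil\epsilon^{-2}\rceil$ heavy arcs leave any person. Let $P_t$ be the set reachable from $\{k:s_k^t\ge\epsilon\}$ by at most $\ell$ heavy arcs of $\W_t$. Its size is at most $q_\epsilon=\ell+\dots+\ell^{\ell+1}$. Let $B$ be the union of the $P_t$ over all $t<hN$ with $i_t\in P_t$. Then $\E|B|\le hq_\epsilon^2$.

At time $t$, take $T=\{k:s_k\ge\epsilon\}\setminus(B\cup U_t)$, so that $|T|\le\ell$. Suppose that $T$ contains a heavy cycle, possibly a loop, and let $\sigma<t$ be the last step at which one of its members revised. The whole cycle, including $i_\sigma$, lies in $P_\sigma$. It therefore lies in $B$, a contradiction. So $T$ can be ordered with all heavy arcs descending. The light arcs contribute at most $\epsilon\|\bs\|_1$ to $u_j$, and $\sum_{s_k<\epsilon}s_k^2\le\epsilon\|\bs\|_1$. This gives Eq.~(\ref{eq:tri}). \hfill$\square$

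\medskip\noindent\textbf{L4.} \emph{If $\W$ is $a$-triangular with $0<a<1$, then $\|\bs\|_1\ge\Phi(a)\lambda$, where $\Phi(a)=2-a^2+2a\ln a>1$.}

\medskip\noindent\emph{Proof.} Extend the order by placing $T^c$ last, and put $F_j=\sum_{k\prec j}s_k^2$. Then $u_j\le\sqrt{F_j}+a$ for all $j$. For $j\in T$ this follows from Cauchy--Schwarz, and for $j\notin T$ from $F_j\ge1-a^2$. The function $f(F)=\max\{1,(\sqrt F+a)^{-1}\}$ is non-increasing and exceeds one near zero. Hence
\[
\frac{\|\bs\|_1}\lambda=\sum_j\frac{s_j^2}{u_j}\ge\sum_js_j^2f(F_j)\ge\int_0^1f(F)\,dF=\Phi(a)>1.\qquad\square
\]

\subsection*{Proof of G1}

It suffices to find absolute constants $\eta,p>0$ and an integer $h$ such that
\begin{equation}
\Pr[\lambda_{hN}>(1+\eta)\lambda_0]\ge p\qquad\text{whenever }\lambda_0\le0.99\sqrt N .
\label{eq:step}
\end{equation}
Indeed, each factor $1+\eta$ then takes at most $hN/p$ steps on average, by the Markov property.

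\medskip\noindent\emph{Large societies.} Choose the constants in the following order. Put $c_0=\min\{10^{-3},\Phi(0.995)-1\}$ and $\eta=c_0/10$. Take a multiple $h\ge50/c_0$ of ten with $14\cdot10^6\sqrt{2e^{-h/10}}\le0.01$. Then choose $y$, $L$, $\epsilon$ and $N_0$ so that
\[
2h/y^2\le e^{-h/10},\qquad L\ge\max\{10^3(y+1),\sqrt{10/c_0}\},
\]
\[
2L\epsilon+\sqrt{2L\epsilon}\le10^{-3},\qquad hq_\epsilon^2\le N_0e^{-h/10}.
\]
Let $N\ge N_0$ and apply L2 with $\Lambda=(1+\eta)\lambda_0$. The quantities $X_t=\|\bs^t\|_1/\lambda_0-1$ are non-negative, and Eq.~(\ref{eq:avg}) gives
\begin{equation}
\frac1{hN}\,\E\sum_{t<\Theta}X_t\le\frac{m_*}{\lambda_0}-1+\frac5h,
\qquad\text{where }\ \frac{m_*}{\Lambda}\le\min(1.62,\,1+\Lambda^{-2}).
\label{eq:X}
\end{equation}
Take $B$ from L3(i) if $\lambda_0\ge L$, and from L3(ii) otherwise. In both cases $B'=B\cup U_{hN/10}$ has $\E|B'|\le2Ne^{-h/10}$. Call $t$ \emph{regular} if $hN/10\le t<\Theta$ and $\|\bs^t_{B'}\|\le10^{-3}$. Suppose that $\Pr[\Theta=hN]\ge0.9$. By Eq.~(\ref{eq:avoid}), the expected number of regular times is then at least $(0.81-0.01)hN=0.8hN$.

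Suppose first that $\lambda_0\ge L$. At a regular time, either $X_t\ge10^{-3}$ or L3(i) makes $\W_t$ $0.995$-triangular. By L4, $X_t\ge c_0$ either way. The left-hand side of the first inequality in Eq.~(\ref{eq:X}) is then at least $0.8c_0$, while the right-hand side is below $0.4c_0$.

Suppose next that $\lambda_0<L$. At a regular time, either $X_t\ge1$ or L3(ii) makes $\W_t$ $0.002$-triangular. Either way $X_t\ge\Phi(0.002)-1>0.97$. The left-hand side is now at least $0.77$, while the right-hand side is below $0.63$.

Both cases are contradictory. Hence $\Pr[\Theta<hN]>0.1$, which gives Eq.~(\ref{eq:step}) for $N\ge N_0$.

\medskip\noindent\emph{Small societies.} Fix $N<N_0$. We claim that there is a $k$ such that, from every irreducible state with $\lambda\le0.99\sqrt N$, some sequence of $k$ revisions multiplies $\lambda$ by more than $1+1/k$. That sequence has probability $N^{-k}$. The claim therefore gives Eq.~(\ref{eq:step}) for the finitely many remaining $N$, after adjusting the constants.

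Suppose that there is a counterexample for every $k$. Pass to a diagonal subsequence along which $(\W,\bs,\lambda)$ converges after each finite sequence of revisions. The limit states may be reducible. They all have the same spectral radius $\lambda<\sqrt N$, they satisfy Eq.~(\ref{eq:ws}) with $\bs\ge0$, and a revision still replaces a row by $\bs$. Consider only those reached after everyone has revised. In these states each row is an earlier $\bs$, so its sum is at least $\lambda$.

Call a vector \emph{flat} if its sum is exactly $\lambda$. Call a non-empty set $A$ a \emph{clique} if all its members hold the row $\one_A/\lambda$, where $\one_A$ is the indicator of $A$. Distinct cliques are disjoint, and their rows are flat. Suppose that $\bs$ is flat, with support $A$. Since $\|\bs\|_1-\lambda=\sum_js_j(1-u_j)$, we have $u_j=1$ on $A$, while $u_j=0$ elsewhere. Thus $A$ is a clique of size $\lambda^2<N$, and all other rows vanish on $A$.

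Choose a state with the fewest flat rows and, subject to that, the fewest cliques. Some row is flat, since otherwise the spectral radius would exceed $\lambda$. Then $\bs$ is flat, since otherwise revising that row would lower the count. Let $A$ be the support of $\bs$. The row-sum bound for the submatrix on $A^c$ shows that some $i\notin A$ has a flat row. Choose $i$ in another clique if there is one, and let $i$ revise.

The number of flat rows is unchanged. No clique is created, because the new row vanishes at $i$. By minimality none is destroyed, so $A$ is the only clique both before and after. The new state is again minimal, so its vector $\bs$ is flat and must have support $A$. But then row $i$ must vanish on $A$, whereas it equals $\one_A/\lambda$. This contradiction proves the claim and G1. \hfill$\square$

\subsection*{Weight of descending paths}

Give a path $(j_0,\dots,j_m)$, with $m\ge0$, the weight $s_{j_0}\prod_{l<m}(w_{j_lj_{l+1}}/\lambda)$.

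\medskip\noindent\textbf{L5.} \emph{Let $b\ge2$ be an integer. Suppose that $\W$ is $b^{-2}$-triangular and $\|\bs\|_1\le H\lambda$. Then there is an ordered set $T$, on which $u_j\ge b^{-4}/H$, whose strictly descending paths with at most $b$ vertices have total weight at least $\lambda b^2/(528H)$.}

\medskip\noindent\emph{Proof.} Put $a=b^{-2}$, and note that $H\ge1$. Remove from the set in Eq.~(\ref{eq:tri}) all persons with $u_k<a^2/H$. For them $\sum s_k^2=\sum s_ku_k/\lambda\le a^2$. The remaining set $T$ thus satisfies Eq.~(\ref{eq:tri}) with $2a$ in place of $a$.

We use the Doob transform of $\W$, restricted to descending steps. Start a Markov chain at $j\in T$ with probability $s_j^2$. Let it move from $j$ to each $k\prec j$ in $T$ with probability $w_{jk}s_k/u_j$, and stop otherwise. It fails to start with probability at most $4a^2\le1/4$, and on reaching $j$ it stops with probability at most $2a/u_j$. The probability that it begins with a given descending path is the weight of that path times $s_{j_m}$. The total weight in question is therefore $\lambda\Gamma$, where $\Gamma$ is the expected sum of $1/u_j$ over the first $b$ vertices visited, or over all of them if there are fewer.

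Let $\Sigma$ be the sum of $u_j$ over all vertices visited. Define the length of a step $j\to k$ as $\ell_{jk}=\sum_{k\preceq l\prec j}s_l/\lambda$. The lengths along a trajectory add up to at most $H$. Call the step \emph{short} if $u_k\le2u_j$ and $\ell_{jk}\le u_j/32$. The endpoints of the short steps from $j$ lie between $j$ and the lowest of them, so they satisfy
\[
\sum_ks_k^2=\sum_ku_ks_k/\lambda\le2u_j\cdot u_j/32=u_j^2/16 .
\]
By Cauchy--Schwarz, a short step from $j$ has probability at most $1/4$. Every other step has $u_j\le u_k/2+32\ell_{jk}$, and the final vertex contributes at most one to $\Sigma$. Hence
\[
\E\Sigma\le1+\tfrac12\E\Sigma+32H+\tfrac14\E\Sigma ,
\]
and $\E\Sigma\le132H$.

If the chain visits at least $b$ vertices with probability at least $1/2$, Cauchy--Schwarz gives $(b/2)^2\le\Gamma\,\E\Sigma$, so $\Gamma\ge b^2/(528H)$. Otherwise the bounds on stopping give $1/2\le1/4+2a\Gamma$, so $\Gamma\ge b^2/8$. \hfill$\square$

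\subsection*{Proof of G2}

All implied constants below are absolute, and $M$ is large. Set
\[
b=M^{14},\qquad n=\lfloor N/M^{16}\rfloor,\qquad K=M^{26}/2112 .
\]
The hypothesis gives $\Lambda\ge M^{100}$ and $N\ge M^{400}$. Let $\mathcal T$ be the set of times counted in G2. It is an interval, since $\lambda_t$ is non-decreasing.

\medskip\noindent\emph{Good times.} Call $t\in\mathcal T$ \emph{good} if $\|\bs^t\|_1\le M^2\Lambda$ and $\W_t$ is $M^{-28}$-triangular. Whether $t$ is good is known before $i_t$ is drawn. Apply L2 and L3(i) with $h=M$ and $y=M^{60}$. By Eq.~(\ref{eq:avg}), the bound on $\|\bs^t\|_1$ fails at no more than $7N/M$ times of $\mathcal T$ on average. By Eq.~(\ref{eq:avoid}), we have $\|\bs_B^t\|>M^{-28}/2$ at $O(NM^{-5/2})$ times of $\mathcal T$ on average. At all other times of $\mathcal T$, the remaining terms in L3(i) add up to $O(M^{-40})$. So the expected number of times in $\mathcal T$ that are not good is $O(N/M)$.

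\medskip\noindent\emph{Reduction to one window.} Divide time into consecutive windows of $2n$ steps. Call a window \emph{stalled} if it lies in $\mathcal T$, at least $n/2$ times in its first half are good, and $\lambda$ grows by a factor of at most $1+1/b$ from its first time to its last. We will show that
\begin{equation}
\Pr[\text{a given window is stalled}]=O(M^{-2}).
\label{eq:stall}
\end{equation}
This implies G2, as follows. At most two windows meet $\mathcal T$ without lying in it, and at most $b$ windows inside $\mathcal T$ have growth above $1+1/b$. Together they contain $O(N/M^2)$ steps. The windows inside $\mathcal T$ with too few good times contain $O(N/M)$ steps on average, because at least a quarter of their times are not good. The stalled windows contain $MN\cdot O(M^{-2})$ steps on average.

Fix a window with halves $I$ and $J$, and let $t_1$ be the first time in $J$.

\medskip\noindent\emph{The first half.} For each good $t\in I$, apply L5 with $H=2M^2$. It supplies paths without repeated vertices, of total weight at least $K\Lambda$, on whose vertices $u_j^t\ge\theta=M^{-58}/2$. Scale their weights down by a common factor so that the total is exactly $K\Lambda$. Paths supplied at different times are counted separately.

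Let $x_k^t$ be the weight of the paths of time $t$ that end at $k$. Splitting off the last step of each path gives $\bx^t\le\bs^t+\lambda_t^{-1}\sum_jx_j^t\bw_j^t$ entrywise. Hence $\|\bx^t\|\le1+2K\le3K$.

Let $S$ be the set of good $t\in I$ for which $i_t$ is not chosen again in $I$. This set is intact, so L1 gives
\begin{equation}
\|\bc\|^2\le3M^2\Lambda^2n\qquad\text{for }\ \bc=\sum_{t\in S}\bs^t .
\label{eq:c}
\end{equation}
A path of time $t$ \emph{survives} if $t\in S$ and none of its vertices is chosen at the steps $t,\dots,t_1-1$. Given the history before step $t$, it fails to survive with probability at most $(b+1)n/N=O(M^{-2})$. By Markov's inequality, the total weight lost exceeds $nK\Lambda/4$ with probability $O(M^{-2})$.

Let $x_k$ be the total weight of the surviving paths that end at $k$. To prove Eq.~(\ref{eq:stall}), we may now condition on a history before step $t_1$ for which $\|\bx\|_1\ge nK\Lambda/4$.

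We need to know that $\bx$ is not concentrated on a few persons. Let $S_k\subseteq S$ be the set of times that contribute to $x_k$. Person $k$ holds the same row $\bw_k$ at all these times, and $\bw_k\cdot\bs^t\ge\theta$ at each of them. Applying L1 to $S_k$ gives $\theta^2|S_k|^2\le3M^2\Lambda^2|S_k|$, so $|S_k|\le12M^{118}\Lambda^2$. By Cauchy--Schwarz,
\[
\|\bx\|^2\le\max_k|S_k|\sum_{t\in S}\|\bx^t\|^2\le108M^{118}\Lambda^2K^2n .
\]
Put $\mu=n\|\bx\|_1/N$. It is at least $n^2K\Lambda/(4N)$, which is of order $M^{-6}\Lambda N$. The last display and Eq.~(\ref{eq:c}) then yield
\begin{equation}
\frac nN\|\bx\|^2=O\Bigl(\frac{M^{150}\mu^2}{N}\Bigr),\qquad \sqrt N\|\bc\|=O\Bigl(\frac\mu M\Bigr).
\label{eq:sizes}
\end{equation}

\noindent\emph{The second half.} For $t\in J$, let $\alpha_t$ be the total weight of the surviving paths that end at $i_t$ and have no vertex chosen at any other step of $J$. Then $0\le\alpha_t\le x_{i_t}$. Under our conditioning the $x_{i_t}$ are independent, and
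\[
\E\sum_{t\in J}x_{i_t}=\mu,\qquad
\E\sum_{t\in J}x_{i_t}^2=\frac nN\|\bx\|^2,\qquad
\E\sum_{t\in J}(x_{i_t}-\alpha_t)\le\frac{bn}N\mu\le\frac\mu{M^2}.
\]
Apply the Chebyshev and Markov inequalities, using Eq.~(\ref{eq:sizes}) and $N\ge\Lambda^2\ge M^{200}$. With probability $1-O(M^{-2})$, the vector $\boldsymbol\alpha=(\alpha_t)_{t\in J}$ satisfies
\begin{equation}
\|\boldsymbol\alpha\|_1\ge\mu/2,\qquad 2\sqrt N\|\boldsymbol\alpha\|/\Lambda\le\mu/4 .
\label{eq:alpha}
\end{equation}

\noindent\emph{Closing the loops.} It remains to show that Eq.~(\ref{eq:alpha}) cannot hold in a stalled window. Let $\Omega$ be the set of persons chosen during $J$, and fix $t\in J$. For $j\notin\Omega$ we have $s_j^t=\lambda_t^{-1}\sum_kw_{jk}^{t_1}s_k^t$. Substitute this repeatedly into $\bc\cdot\bs^t$, stopping whenever $\Omega$ is reached. All terms are non-negative, so
\[
\bc\cdot\bs^t\ge\sum c_{j_0}\prod_{l<m}\bigl(w^{t_1}_{j_lj_{l+1}}/\lambda_t\bigr)\,s^t_{j_m},
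\]
where the sum runs over paths with at most $b$ vertices that meet $\Omega$ exactly at their last vertex.

Every path counted in some $\alpha_\sigma$ is of this kind, and it is counted for only one $\sigma$. Its rows at time $t_1$ are the ones it had when it was supplied. In a stalled window, replacing the Perron root of that time by $\lambda_t$ reduces its weight by a factor of at most $(1+1/b)^b<3$. Furthermore, if $\sigma<t$ and $\alpha_\sigma>0$, then person $i_\sigma$ holds the row $\bs^\sigma$ at time $t$. Consequently,
\[
\sum_{\sigma\in J,\ \sigma<t}\alpha_\sigma\,\bs^\sigma\cdot\bs^t=\lambda_t\sum_{\sigma\in J,\ \sigma<t}\alpha_\sigma s^t_{i_\sigma}\le3\Lambda\,\bc\cdot\bs^t .
\]
Multiply by $2\alpha_t$ and sum over $t\in J$. For $\mathbf z=\sum_{t\in J}\alpha_t\bs^t$ we obtain $\|\mathbf z\|^2\le\|\boldsymbol\alpha\|^2+6\Lambda\,\bc\cdot\mathbf z$, and hence $\|\mathbf z\|\le\|\boldsymbol\alpha\|+6\Lambda\|\bc\|$. On the other hand, Eq.~(\ref{eq:basic}) gives $\sqrt N\|\mathbf z\|\ge\|\mathbf z\|_1\ge\Lambda\|\boldsymbol\alpha\|_1/2$. Together with Eqs.~(\ref{eq:sizes}) and (\ref{eq:alpha}), these imply
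\[
\frac\mu2\le\|\boldsymbol\alpha\|_1\le\frac{2\sqrt N\|\boldsymbol\alpha\|}\Lambda+12\sqrt N\|\bc\|\le\frac\mu4+O\Bigl(\frac\mu M\Bigr),
\]
which is impossible for large $M$. This proves Eq.~(\ref{eq:stall}) and G2. \hfill$\square$

\end{document}
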